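# The Price of K Prices in Demand Response with Quality-of-Usage Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility company that guarantees each user a minimum long-run consumption, or quality-of-usage (QoU), loses welfare when everyone must see the same price. Huang, Walrand and Ramchandran called this loss the price-of-single-price. We determine how fast it disappears when the users may be divided into $K$ price classes. For arbitrary increasing utilities and two-stage procurement, the worst-case loss per user and slot is $\Theta\big((1-1/\gamma)/\sqrt K+1/K\big)$, where $\gamma$ measures user heterogeneity. The constants do not depend on the numbers of users, slots or market states. For a fixed regular population with affine costs, the loss is $\Theta(1/K)$ if no target falls in a jump of the demand curve, and $\Theta(K^{-2/3})$ if the targets of a positive fraction of price-elastic users do. For a basic family of such populations we find the exact constant. We also show that attaining it forces almost every class to see a random price that is asymptotically Epanechnikov distributed.

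## I. Introduction

Dynamic pricing moves consumption to times when power is cheap, but it can leave some users with too little power. Huang, Walrand and Ramchandran [1] address this with a QoU guarantee, which keeps each user's average consumption above an agreed target. They define the *price-of-single-price* (PoSP) as the welfare gap between individual prices and one common price. They express it as the difference of two optimal values and observe gaps of 2% to 9% in simulation.

A company can also operate between these extremes, by assigning each user to one of $K$ classes and posting one dynamic price per class. We ask how large $K$ must be to recover the lost welfare. The obvious approach is to group users whose ideal prices are close, but this can fail. The nonconcave utilities allowed in [1] give demand curves with jumps. A user whose target lies inside a jump needs the right price, and also needs to be on each side of it for the right fraction of the time.

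Several earlier works study limited numbers of prices. Wilson [2] shows that $K$ priority classes lose $O(K^{-2})$ of the surplus. Bergemann, Yeh and Zhang [3] use vector quantization to obtain the rate $K^{-2/d}$ for menus of $d$-dimensional goods. On the revenue side, [4] and [5] compare simple and differentiated prices in networks, and [6] studies price discrimination with few posted prices. The work [7] finds a $1/K$ rate, with its constant, for robust pricing randomized over $K$ prices. However, these models have no individual long-run consumption guarantees. In our problem a class is described by a whole price distribution for every slot and market state, and the procurement cost couples the classes. We know of no earlier rate in $K$ for this setting.

Our contributions are the following:

- A class formation algorithm (CFA) with a matching lower bound, which together give the worst-case loss in terms of $K$ and $\gamma$ up to absolute constants.
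- The rates $K^{-1}$ and $K^{-2/3}$ for fixed regular populations.
- The exact asymptotic loss for a basic family of populations, and the shape of all asymptotically optimal tariffs.

Section II gives the model and Section III constructs CFA. Section IV contains the three main theorems. Section V works out an example, and Section VI concludes.

## II. System model

We use the model of [1], with $N$ users, $T$ slots per day and price set $[0,p_{\max}]^T$. Units are chosen so that intended loads and market prices lie in $[0,1]$. We allow the consumption noise to be zero, as in the simulations of [1].

### A. Power procurement model

Each day one of $M$ market states is drawn independently. A *situation* $z=(t,j)$ consists of a slot and a market state, and has frequency $\pi_z=\Pr(j)/T>0$.

Let $\beta$ and $\bar\alpha$ be the day-ahead and expected real-time prices in situation $z$. Let $Z$ be the renewable supply minus the consumption noise, with c.d.f. $F_Z$. With the optimal base-power of [1, Lemma 1], a total intended load $L$ has expected cost
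$$\min_{x\ge0}\big\{\beta x+\bar\alpha\,\mathbb E[L-x-Z]^+\big\}=\int_{-\infty}^{L}\min\{\beta,\bar\alpha F_Z(x)\}\,dx.\tag{1}$$
Let $C_z(y)$ be this cost at $L=Ny$, divided by $N$. It is convex, nondecreasing and $1$-Lipschitz.

We call the costs *affine* if $C_z(y)=c_zy+\text{const}$ over all possible loads. This holds, for example, when some base-power is always bought.

### B. User demand model

Let $U_{nz}(L)$ be the expected utility of user $n$ for an intended load $L$. It is continuous and nondecreasing on a compact interval, and need not be concave. At price $p$ the user chooses the smallest maximizer $d_{nz}(p)$ of $U_{nz}(L)-pL$. As in [1], heterogeneity is measured by a constant $\gamma\ge1$ such that
$$d_{nz}(p)\le\gamma\, d_{n'z}(p)\quad\text{for all }n,n',z,p.\tag{2}$$
We write $\kappa=1-1/\gamma$, with $\kappa=1$ if (2) is not imposed. User $n$ has a QoU target $a_n\le\sum_z\pi_zd_{nz}(0)$.

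A price outside $[0,p_{\max}]$ will mean the nearest price in that interval. Put $I_{nz}=[d_{nz}(p_{\max}),d_{nz}(0)]$ and
$$\varphi_{nz}(p)=\max_{L\in I_{nz}}\{U_{nz}(L)-pL\},\qquad p\in\mathbb R.$$
For every real $p$, the smallest maximizer is $d_{nz}(p)$. Hence $\varphi_{nz}$ is convex with right derivative $-d_{nz}$, and $d_{nz}$ is nonincreasing and right-continuous.

### C. Utility company objective

The company knows the demand curves. Following [1, Theorem 1], we work with stationary randomized policies. A *$K$-class policy* assigns each user a fixed class $g(n)\in\{1,\dots,K\}$ and specifies, for each $z$, a joint law of the class prices $p_1,\dots,p_K$. With $L_{nz}=d_{nz}(p_{g(n)})$, its welfare per user and slot is
$$\sum_z\pi_z\,\mathbb E\Big[\frac1N\sum_nU_{nz}(L_{nz})-C_z\Big(\frac1N\sum_nL_{nz}\Big)\Big].\tag{3}$$
Let $W_K$ be the supremum of (3) subject to the QoU constraints $\sum_z\pi_z\mathbb E L_{nz}\ge a_n$. The *price of $K$ prices* is
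$$\Delta_K=W_N-W_K.$$
Thus $\Delta_1=\mathrm{PoSP}/(NT)$. Posting the price zero to everyone shows that $\Delta_K\le1$.

## III. Algorithm design

We first describe the optimal individual prices, and then compress them into $K$ classes.

### A. Optimal individual prices

Given reference prices $c_z$, write a price as $c_z-s$ and call $s$ the *subsidy*. Since $\varphi_{nz}'=-d_{nz}$ almost everywhere, for any $\lambda_n$ and $s$ we have
$$U_{nz}(d_{nz}(c_z-s))=\varphi_{nz}(c_z-\lambda_n)+(c_z-\lambda_n)\,d_{nz}(c_z-s)-r_{nz}(s),\tag{4}$$
where
$$r_{nz}(s)=\int_{\lambda_n}^{s}\big[d_{nz}(c_z-s)-d_{nz}(c_z-s')\big]\,ds'.\tag{5}$$
The function $r_{nz}$ is nonnegative, and does not decrease as $s$ moves away from $\lambda_n$.

**Lemma 1.** There are $c_z,\lambda_n\in[0,1]$ and loads $y_{nz}$, with averages $\bar y_z=\frac1N\sum_ny_{nz}$, such that:

(a) $\sum_z\pi_zy_{nz}\ge a_n$ for all $n$.

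(b) $d_{nz}(c_z-s)\le y_{nz}$ if $s\le\lambda_n$, and $d_{nz}(c_z-s)\ge y_{nz}$ if $s>\lambda_n$ or $s=1$.

(c) $W_N\le\overline W$, where
$$\overline W=\sum_z\pi_z\Big[\frac1N\sum_n\big(\varphi_{nz}(c_z-\lambda_n)+(c_z-\lambda_n)y_{nz}\big)-C_z(\bar y_z)\Big].\tag{6}$$

*Proof.* See Appendix A. ∎

So each user ideally pays the marginal cost $c_z$ minus a personal subsidy $\lambda_n$. Note that (6) depends on $y$ only through the user totals $\sum_z\pi_zy_{nz}$ and the situation totals $\sum_ny_{nz}$.

### B. The band-and-chain approach

Users whose $\lambda_n$ lie in a narrow band can be served by mixing the two subsidies at the ends of the band. Each user may need a different mixing probability in each of the $MT$ situations. The next lemma replaces these $MT$ numbers by one. Write $\langle x\rangle=\min\{1,\max\{0,x\}\}$.

**Lemma 2.** Let $b_{nz}\ge0$ and $x^0_{nz}\in[0,1]$. There are reals $u_n,v_z$ such that $x_{nz}=\langle u_n+v_z\rangle$ satisfies
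$$\sum_z\pi_zb_{nz}(x_{nz}-x_{nz}^0)=0\ \ \forall n,\qquad\sum_nb_{nz}(x_{nz}-x^0_{nz})=0\ \ \forall z.$$

Since the cost is convex, the classes must also be randomized so that the total load stays nearly constant.

**Lemma 3.** Given finitely many $w_g\ge0$ and $x_g\in[0,1]$, there are $\{0,1\}$-valued random variables $\xi_g$ with $\mathbb E\xi_g=x_g$ and
$$\mathbb E\Big[\sum_gw_g(\xi_g-x_g)\Big]^+\le\tfrac12\max_gw_g.$$

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

Both tools are standard. The first is the optimality condition of quadratically regularized transport [8] with capacity bounds. The second is dependent rounding, as in [9].

**Class Formation Algorithm (CFA).** Fix an integer $B\ge1$, and take $c_z,\lambda_n,y_{nz}$ from Lemma 1.

- *Bands.* Let $\bar d_z=\max_nd_{nz}$ and $\bar D(s)=\sum_z\pi_z\bar d_z(c_z-s)$. For $l=1,\dots,B-1$, let $\sigma_l=\inf\{s:\bar D(s)>l/B\}$. Cut $[0,1]$ at those points $l/B$ and $\sigma_l\pm1/(2B^2)$ that lie in its interior. This gives at most $3B$ bands $[s_i,s_{i+1})$, the last one closed. Place user $n$ in the band containing $\lambda_n$.

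- *Chains.* For each user $n$ in band $i$, put
$$b_{nz}=d_{nz}(c_z-s_{i+1})-d_{nz}(c_z-s_i).$$
By Lemma 1(b), $y_{nz}=d_{nz}(c_z-s_i)+b_{nz}x^0_{nz}$ for some $x^0_{nz}\in[0,1]$. Apply Lemma 2 within the band to get $x_{nz}=\langle u_n+v_{iz}\rangle$.

- *Classes.* Put
$$\bar b_{iz}=\bar d_z(c_z-s_{i+1})-\bar d_z(c_z-s_i)+\kappa,\qquad H_i=\sum_z\pi_z\bar b_{iz},\qquad\delta=\frac{1+3\kappa B}{B^2}.$$
Divide $[0,H_i]$ into at most $1+H_i/\delta$ intervals of length at most $\delta$. Group the users of band $i$ by the interval containing $\sum_z\pi_z\bar b_{iz}x_{nz}$. Split each group into as few classes as possible of size at most $\lceil N/B^2\rceil$.

- *Pricing.* For a class $g$ in band $i$, let $x_{gz}=\langle\max_{n\in g}u_n+v_{iz}\rangle$. In situation $z$, draw $(\xi_g)$ by Lemma 3, with means $x_{gz}$ and weights $\frac1N\sum_{n\in g}b_{nz}$. Class $g$ pays $c_z-s_{i+1}$ if $\xi_g=1$, and $c_z-s_i$ otherwise. ◇

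## IV. Performance analysis

Our first theorem shows that CFA has the best possible worst-case order.

**Theorem 1.** For all $K$, $T$ and $\gamma$,
$$\frac{\kappa}{192\sqrt K}+\frac1{32K}\ \le\ \sup\Delta_K\ \le\ \frac{18\kappa}{\sqrt K}+\frac{60}K,$$
where the supremum is over all systems with $T$ slots that satisfy (2). The lower bound holds even for concave utilities and affine costs. ◇

Thus a loss of $\epsilon$ takes $\Theta(1/\epsilon+\kappa^2/\epsilon^2)$ classes in the worst case, for small $\epsilon$. We prove the upper bound here and the lower bound in Appendix C.

*Proof (upper bound).* The claim is trivial if $K<5$ or $N\le K$. Otherwise run CFA with $B=\lfloor\sqrt{K/5}\rfloor\ge\sqrt{K/20}$.

(I) *Number of classes.* The increments of $\bar D$ sum to at most $1$, so $\sum_iH_i\le1+3\kappa B$. There are therefore at most $3B+B^2$ groups. Splitting adds at most $B^2$ classes, for a total of at most $5B^2\le K$.

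(II) *Size of the bands.* By (2), $d_{nz}\ge\bar d_z/\gamma\ge\bar d_z-\kappa$. Hence $b_{nz}\le\bar b_{iz}$.

Every band has width at most $1/B$. If $\bar D(s_{i+1})-\bar D(s_i)>1/B$, then $[s_i,s_{i+1}]$ contains some $\sigma_l$, so its width is at most $1/B^2$. In both cases, (5) gives
$$\sum_z\pi_z\max\{r_{nz}(s_i),r_{nz}(s_{i+1})\}\le(s_{i+1}-s_i)H_i\le\frac1{B^2}+\frac\kappa B.\tag{7}$$

(III) *QoU.* Let $\tilde y_{nz}=d_{nz}(c_z-s_i)+b_{nz}x_{nz}$. By Lemma 2, $\tilde y$ has the same user totals and situation totals as $y$. Under CFA,
$$\mathbb EL_{nz}=\tilde y_{nz}+\epsilon_{nz},\qquad\epsilon_{nz}=b_{nz}(x_{g(n)z}-x_{nz})\ge0.$$
So all QoU constraints hold. The grouping rule and $b_{nz}\le\bar b_{iz}$ give $\sum_z\pi_z\epsilon_{nz}\le\delta$.

(IV) *Welfare.* A user's expected utility is nondecreasing in the probability of the larger subsidy, and $x_{g(n)z}\ge x_{nz}$. By (4), it is therefore at least
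$$\varphi_{nz}(c_z-\lambda_n)+(c_z-\lambda_n)\tilde y_{nz}-\max\{r_{nz}(s_i),r_{nz}(s_{i+1})\}.$$
Each weight in Lemma 3 is at most $1/B^2+1/N\le2/B^2$. Since $C_z$ is nondecreasing and $1$-Lipschitz, the expected cost is at most
$$C_z(\bar y_z)+\frac1N\sum_n\epsilon_{nz}+\frac1{B^2}.$$
Averaging, and using (6) and (7), we obtain
$$\Delta_K\le\Big(\frac1{B^2}+\frac\kappa B\Big)+\delta+\frac1{B^2}=\frac{4\kappa}B+\frac3{B^2}\le\frac{18\kappa}{\sqrt K}+\frac{60}{K}.\qquad∎$$

The hardest system in Theorem 1 depends on $K$. We next fix the population and let $K$ grow. **From here on the costs are affine**, with slopes $c_z$.

Welfare is now a sum over users, so we drop the index $n$. A *tariff* $S=(S_z)$ specifies a random subsidy for each situation. For a given user, define
$$D(s)=\sum_z\pi_zd_z(c_z-s),\qquad\lambda=\inf\{s\ge0:D(s)\ge a\},\qquad y(S)=\sum_z\pi_z\mathbb E\,d_z(c_z-S_z).$$
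Then $D$ is nondecreasing and left-continuous, and $\lambda\le1$. With $r_z$ as in (5), define the user's loss
$$\ell(S)=\lambda\,(y(S)-a)+\sum_z\pi_z\mathbb E\,r_z(S_z)\quad\text{if }y(S)\ge a,\tag{8}$$
and $\ell(S)=\infty$ otherwise. The first term charges for overconsumption, and the second for subsidies far from $\lambda$.

By (4), a tariff that meets the target gives this user a welfare contribution of $\sum_z\pi_z\varphi_z(c_z-\lambda)-\lambda a-\ell(S)$. Moreover, $\inf_S\ell(S)=0$. Indeed, for $\eta>0$, use the subsidy $\eta$ if $\lambda=0$, and otherwise mix $\lambda$ and $\lambda+\eta$ so that $y(S)=a$. In both cases $\ell(S)\le\eta$. Therefore
$$\Delta_K=\inf_{S^1,\dots,S^K}\ \mathbb E_{\rm user}\min_i\ell(S^i).\tag{9}$$

We take (9) as the definition of $\Delta_K$ for a large population, described by a probability distribution over users. Such a population is *regular* if, for some $A\ge1$:

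- (R1) Each $D$ has at most $A$ jumps, and is $A$-Lipschitz on every interval without a jump.
- (R2) Given the utility functions, the target has a density bounded by $A$.
- (R3) For every $h>0$, the probability that $D$ jumps in a given interval of length $h$ is at most $Ah$. So is the probability that $D$ has two jumps within distance $h$.

A user is *lumpy* if $\lambda>0$ and $D$ jumps at $\lambda$. A user is *elastic* if, for some $z$ and $\eta>0$,
$$|d_z(c_z-s)-d_z(c_z-s')|\ge\eta|s-s'|\quad\text{for all }s,s'\in[\lambda-\eta,\lambda+\eta].$$

**Theorem 2.** Every regular population has $\Delta_K=O(K^{-2/3})$. Moreover:

(a) If a positive fraction of the users are both lumpy and elastic, then $\Delta_K=\Theta(K^{-2/3})$.

(b) If almost no user is lumpy and a positive fraction have $\lambda>0$, then $\Delta_K=\Theta(K^{-1})$. ◇

*Proof.* See Appendix D. ∎

We now solve a basic instance of case (a) exactly. Let $T=M=1$ and $c=p_{\max}=1$, so that subsidies lie in $[0,1]$. Each user has a smooth load, together with a block of size $J$ that is worth $1-\sigma$ per unit:
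$$D(s)=D_0(s)+J\,\mathbf 1\{s>\sigma\}.\tag{10}$$
Here $J>0$ and $D_0\in C^1[0,1]$ are common to all users, and $e=D_0'>0$. The threshold $\sigma$ has a continuous positive density $f$ on $[\lambda_0,\lambda_1]\subset(0,1)$. The target is independent of $\sigma$ and uniform on $[D_0(0),D_0(1)+J]$, an interval of length $\Lambda$.

On $[\lambda_0,\lambda_1]$, put $\rho=Jf/\Lambda$, and let $\nu$ be the probability density proportional to $(\rho^3e\lambda^2)^{1/5}$. Define
$$h(\lambda)=\Big(\frac{3\lambda J}{4e(\lambda)\nu(\lambda)}\Big)^{1/3},\qquad\Gamma=\Big(\frac{3J}4\Big)^{2/3}\Big(\int_{\lambda_0}^{\lambda_1}(\rho^3e\lambda^2)^{1/5}d\lambda\Big)^{5/3}.$$
Extend $h$ to $[0,1]$ by its endpoint values. The *Epanechnikov law* has density $k(x)=\frac34[1-x^2]^+$.

**Theorem 3.** For the population (10),
$$\lim_{K\to\infty}K^{2/3}\Delta_K=\tfrac35\Gamma.$$
Moreover, take any sequence of $K$-tuples of tariffs that attains this limit, and any $\eta>0$. For all but $o(K)$ of the tariffs $S$, the law of
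$$\frac{S-\mathbb ES}{K^{-1/3}\,h(\mathbb ES)}\tag{11}$$
is within Lévy distance $\eta$ of the Epanechnikov law. ◇

*Proof.* See Appendix F. ∎

The density $\nu$ plays the role of the point density in high-resolution quantization [10]. It is classical that $k$ minimizes $\int k^2$ at a given variance [11], [12]. That fact identifies the best design made of translates of one shape. Theorem 3 must also exclude designs that combine different shapes, each serving its own range of targets. This requires the following inequality.

Let $\bar F(w)=\int_w^1k=\frac14(1-w)^2(2+w)$ on $[-1,1]$, and let $\psi:[0,1]\to[-1,1]$ be its inverse.

**Lemma 4.** Every random variable $X$ with $V=\mathbb EX^2<\infty$ satisfies
$$\Phi(X):=\int_{\mathbb R}\Big(\Big[\tfrac{11}5-V-x^2-\psi\big(\Pr(X>x)\big)^2\Big]^+\Big)^2dx\le\frac{64}{15}.$$
Equality holds only for the Epanechnikov law. ◇

*Proof.* See Appendix E. ∎

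## V. Numerical example

We evaluate Theorem 3 for $D_0(s)=(1+s)/4$, $J=1/2$ and $\sigma$ uniform on $[1/4,3/4]$. Then $\rho=4/3$, two thirds of the users are lumpy, and
$$\Delta_K\sim\tfrac35\Gamma K^{-2/3}\approx0.051\,K^{-2/3}.$$

At $\lambda=1/2$ we have $\nu\approx2.02$ and $h\approx0.72$. For $K=1000$, the asymptotic formulas place neighboring mean prices about $0.0005$ apart, while each class's price varies by about $\pm0.072$. The price distributions of different classes thus overlap heavily.

The variation in price is essential. A constant subsidy that meets a target inside the jump must switch the whole block on all the time. Constant prices therefore lose at least $\frac J2\int\lambda\rho\,d\lambda=1/12$, however many classes are used.

## VI. Conclusion

We have determined how quickly price classes remove the price-of-single-price. The worst-case order is $(1-1/\gamma)K^{-1/2}+K^{-1}$ under the full two-stage procurement cost. For the regular populations of Theorem 2, targets inside demand jumps change the rate from $K^{-1}$ to $K^{-2/3}$. The exact constant and the Epanechnikov shape are proved for the family (10). Finding them for several slots or nonuniform targets remains open.

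## Appendix A – Proof of Lemma 1

Let $\hat U_{nz}(y)=\min_{0\le p\le p_{\max}}\{\varphi_{nz}(p)+py\}$, a finite concave function on $\mathbb R$. For $y\in I_{nz}$, the minimum is unchanged if $p$ ranges over $\mathbb R$. Hence $\hat U_{nz}\ge U_{nz}$ on $I_{nz}$, and
$$\max_{y\in I_{nz}}\{\hat U_{nz}(y)-py\}=\varphi_{nz}(p)\quad\text{for all real }p.$$

Let $y$ maximize
$$\sum_z\pi_z\Big[\frac1N\sum_n\hat U_{nz}(y_{nz})-C_z(\bar y_z)\Big]$$
over $y_{nz}\in I_{nz}$, subject to (a). By Jensen's inequality, the maximum is at least $W_N$.

The objective is finite and concave, and the constraints are linear. So there are multipliers $\lambda_n\ge0$ and subgradients $c_z\in\partial C_z(\bar y_z)\subset[0,1]$ such that $y_{nz}$ maximizes $\hat U_{nz}(y)-(c_z-\lambda_n)y$ on $I_{nz}$. If $\lambda_n>1$, then $y_{nz}=d_{nz}(0)$ for all $z$. This remains a maximizer when $\lambda_n$ is replaced by $1$. We have proved (a) and (c).

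Finally, at $p=c_z-\lambda_n$ the maximizing property gives $-y_{nz}\in\partial\varphi_{nz}(p)$. That is, $d_{nz}(p)\le y_{nz}\le d_{nz}(p-)$. Together with $d_{nz}(c_z-1)=d_{nz}(0)\ge y_{nz}$, this proves (b). ∎

## Appendix B – Proof of Lemmas 2 and 3

For Lemma 2, minimize $\frac12\sum_{n,z}\pi_zb_{nz}x_{nz}^2$ over $x_{nz}\in[0,1]$, subject to the stated equalities. The problem is feasible and has linear constraints, so multipliers exist. Call them $u_n$ and $\pi_zv_z$. The solution minimizes
$$\sum_{n,z}\pi_zb_{nz}\big(\tfrac12x_{nz}^2-(u_n+v_z)x_{nz}\big)$$
over the cube. Hence $x_{nz}=\langle u_n+v_z\rangle$ wherever $b_{nz}>0$. The other entries do not affect the equalities.

For Lemma 3, consider the polytope of points $x'$ in the unit cube with $w\cdot x'=w\cdot x$. Each vertex has at most one fractional coordinate. Choose a random vertex with mean $x$, and round that coordinate without bias. Then $w\cdot(\xi-x)$ has mean zero and absolute value at most $\max_gw_g$. Its expected positive part is half its expected absolute value, which gives the claim. ∎

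## Appendix C – Proof of the lower bound in Theorem 1

Take $M=1$, $\beta=\bar\alpha=p_{\max}=1$, no consumption noise, and a renewable supply no larger than the minimum load. The costs are then affine with $c_z=1$, so (9) applies. All slots are identical. The step curves below come from concave, increasing, piecewise linear utilities.

*First system* (for $\kappa>0$). Let $B=\lceil\sqrt K/2\rceil\le\sqrt K$, $h=1/(8B)$ and $\lambda_i=\frac12+(2i-1)h$. There are $8B^2\ge2K$ users $(i,j)$, with $1\le i\le B$ and $1\le j\le8B$. User $(i,j)$ has
$$D(s)=1-\kappa+\frac\kappa3\sum_{l=-1}^1\mathbf 1\{s>\lambda_i+lh\},\qquad a=1-\kappa+\frac\kappa3\Big(1+\big(j-\tfrac12\big)h\Big).$$
Condition (2) holds, and this user has $\lambda=\lambda_i$. By (5), $r(s)=\kappa h/3$ outside the window $(\lambda_i-h,\lambda_i+h]$.

Fix a tariff, and draw its subsidy in a uniformly random slot. The windows are disjoint, so at most one has probability above $1/2$. The users of every other window have $\ell\ge\kappa h/6$.

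The users of the exceptional window share the same $y(S)$, and their targets are $\kappa h/3$ apart. Since $\lambda_i\ge1/2$, all but one of them also have $\ell\ge\kappa h/6$.

So $K$ tariffs leave at least half the users with a loss of at least $\kappa h/6$. This gives $\Delta_K\ge\kappa h/12\ge\kappa/(96\sqrt K)$.

*Second system.* Take $2K$ users with the same curve $D(s)=\frac12+\frac12\mathbf 1\{s>\frac12\}$ and with targets $\frac12+(j-\frac12)/(4K)$, $1\le j\le2K$. Each tariff gives at most one user a loss below $1/(8K)$. Hence $\Delta_K\ge1/(16K)$.

The supremum is at least the average of these two bounds. ∎

## Appendix D – Proof of Theorem 2

*Upper bounds.* Let $E_h$ be the event that $D$ jumps in $[\lambda-h,\lambda+h]$, not counting the jump at $\lambda$ of a lumpy user. We bound its probability in three cases.

- Users with $\lambda=0$ contribute at most $2Ah$, by (R3).
- Lumpy users contribute at most $Ah$, by (R3).
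- Every other user has $a=D(\lambda)$. By (R1), the values of $D$ at continuity points within $h$ of a jump form a set of measure at most $2A^2h$. By (R2), these users contribute at most $2A^3h$.

Thus $\Pr(E_h)\le5A^3h$. For $|s-\lambda|\le h$ we also have
$$\sum_z\pi_zr_z(s)=\int_\lambda^s[D(s)-D(s')]\,ds'\le Ah^2+h\mathbf 1_{E_h},\tag{12}$$
since a jump at $\lambda$ does not affect the integral.

Let $B=\lfloor K^{1/3}\rfloor$ and $h=1/B$. For $0\le i<B$ and $1\le j\le B^2$, tariff $(i,j)$ uses the subsidy $(i+1)h$ with probability $j/B^2$, and $ih$ otherwise. Assign each user the $i$ with $\lambda\in[ih,(i+1)h)$, the last interval being closed, and the smallest $j$ that meets the target. If $\lambda>0$, then $D(ih)\le a$, so $y(S)-a\le h^2$. By (8) and (12), the mean loss is $O(h^2)=O(K^{-2/3})$.

For users who are not lumpy, take instead $h=1/K$ and the constant subsidy $(i+1)h$. The loss is at most $(A+1)h$ outside $E_h$, and at most $2$ on $E_h$. Hence, **in any regular population, $K$ tariffs serve the non-lumpy users with total loss $O(1/K)$.**

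*Lower bounds.* Fix a tariff and $\eta,\epsilon>0$. A user with $\lambda\ge\eta$ and $\ell(S)\le\epsilon$ has
$$a\in[\,y(S)-\epsilon/\eta,\ y(S)\,].\tag{13}$$
The value $y(S)$ depends only on the utility functions. Given these, (13) has probability at most $A\epsilon/\eta$.

In case (b), choose $\eta$ with $\mu=\Pr(\lambda\ge\eta)>0$, and take $\epsilon=\mu\eta/(2AK)$. Any $K$ tariffs leave a mass of at least $\mu/2$ with loss above $\epsilon$. So $\Delta_K=\Omega(1/K)$.

In case (a), countable additivity gives one $z$, one $\eta>0$ and a set of mass $\mu>0$ of lumpy users with $\lambda\ge\eta$ and
$$r_z(s)\ge\tfrac\eta2\min\{|s-\lambda|,\eta\}^2\quad\text{for all }s.$$
Let $m$ be a median of $S_z$. By the monotonicity of $r_z$ on each side of $\lambda$, we have $\mathbb Er_z(S_z)\ge r_z(m)/2$. For small $\epsilon$, the condition $\ell(S)\le\epsilon$ therefore forces $D$ to jump within $2\sqrt{\epsilon/(\pi_z\eta)}$ of $m$.

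This event depends only on the utility functions, and has probability $O(\sqrt\epsilon)$ by (R3). Combining it with (13), one tariff serves a mass of at most $C\epsilon^{3/2}$ of these users with loss at most $\epsilon$, where $C$ does not depend on the tariff. Taking $\epsilon=(\mu/(2CK))^{2/3}$ gives $\Delta_K\ge\mu\epsilon/2=\Omega(K^{-2/3})$. ∎

## Appendix E – Proof of Lemma 4

Put $w(x)=|\psi(\Pr(X>x))|\in[0,1]$. Then $\bar F(w(x))=\min\{\Pr(X>x),\Pr(X\le x)\}$, so
$$V':=\int_{\mathbb R}2|x|\,\bar F(w(x))\,dx\le V.$$
Let $t=\frac15-V'\le\frac15$. Then
$$\Phi(X)\le\int\big([2+t-x^2-w(x)^2]^+\big)^2dx.$$
If $t<-\frac12$, the right side is at most $\frac{16}{15}(\frac32)^{5/2}<3$. So assume $t\ge-\frac12$.

For $x\ge0$ and $w\in[0,1]$, define
$$P=\tfrac{32}3x\bar F(w)=\tfrac83x(2-3w+w^3),\qquad H(x,w)=\big([2+t-x^2-w^2]^+\big)^2-(1+t)P.$$
Since $\int P(|x|,w(x))\,dx=\frac{16}3V'$, we have
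$$\Phi(X)\le\tfrac{16}3(1+t)\big(\tfrac15-t\big)+\int_{\mathbb R}H(|x|,w(x))\,dx.\tag{14}$$

(I) *The range $0\le x\le1$.* Put $Y=2-x^2-w^2$, $g_0=Y^2-P$ and $g_1=2Y-P$. Then $H\le g_0+tg_1+t^2$. With $\delta=w-x$, expansion gives
$$g_0(x,w)-g_0(x,x)=-\delta^2\big(4-\tfrac43x\delta-\delta^2\big),$$
$$g_1(x,w)-g_1(x,x)=\delta\big[6x-2w-\tfrac83x(x^2+xw+w^2)\big].$$

The quantity $\frac43x\delta+\delta^2$ is at most $\delta^2\le1$ if $\delta\le0$, and at most $w^2\le1$ if $\delta>0$. So the first difference is at most $-3\delta^2$.

The square bracket decreases in $w$. At $w=0$ it is at most $2\sqrt3$. At $w=1$ it is concave in $x$, with endpoint values $-2$ and $-4$. So the second difference is at most $4|\delta|$ in absolute value. Hence
$$H(x,w)-g_0(x,x)-tg_1(x,x)\le t^2-3\delta^2+4|t\delta|\le\tfrac73t^2.\tag{15}$$

Along $w=|x|$, the integrals of $Y^2$, $2Y$ and $P$ over $[-1,1]$ are $\frac{64}{15}$, $\frac{16}3$ and $\frac{16}{15}$. So $|x|\le1$ contributes at most $\frac{16}5+\frac{64}{15}t+\frac{14}3t^2$ to the integral in (14).

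(II) *The range $x>1$.* Put $v=1-w^2$. Since $4(2+w)\ge3(1+w)^2$ on $[0,1]$, we have $P\ge2v^2$. If $x^2\ge1+t$, then
$$H\le-(1+2t)v^2\le0.\tag{16}$$
Otherwise $t>0$ and $H\le(v+t)^2-2v^2\le2t^2$. The set $\{x\in\mathbb R:1<x^2<1+t\}$ has length at most $\frac15$. So $|x|>1$ contributes at most $\frac25t^2$.

Substituting both contributions into (14) gives
$$\Phi(X)\le\tfrac{64}{15}-\tfrac4{15}t^2.$$
Equality in the lemma forces $t=0$. Then (15) and (16) force $w(x)=\min\{|x|,1\}$ almost everywhere. Since $\psi(\Pr(X>x))$ is nondecreasing, it equals $x$ on $(-1,1)$. Thus $X$ has the Epanechnikov law. ∎

## Appendix F – Proof of Theorem 3

Put $\tau=K^{-1/3}$. We use the identities
$$\rho eh^2=\Gamma\nu,\qquad\lambda J=\tfrac43e\nu h^3,\qquad\int k^2=\tfrac35,\qquad\int x^2k=\int_0^1\psi^2=\tfrac15.\tag{17}$$

A lumpy user has $\lambda=\sigma$ and $a=D_0(\lambda)+Jq$ with $q\in[0,1]$. These users have density $\rho(\lambda)\,d\lambda\,dq$. For a tariff $S$, put
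$$Q=\Pr(S>\lambda)+\frac{\mathbb ED_0(S)-D_0(\lambda)}J.$$
The tariff meets the target exactly when $q\le Q$, and then
$$\ell(S)=\lambda J(Q-q)+\mathbb E\,r(S),\qquad r(s)=\int_\lambda^s[D_0(s)-D_0(s')]\,ds'.$$
Here $r(s)\ge\frac12(\min e)(s-\lambda)^2$. Also, $r(s)=\frac12(e(\lambda)+o(1))(s-\lambda)^2$ uniformly as $s-\lambda\to0$.

(I) *Upper bound.* Take positive step functions $\tilde\nu,\tilde h$ on a finite partition of $[\lambda_0,\lambda_1]$ into intervals, with $\int\tilde\nu<1$. Let $X$ be Epanechnikov. For each interval use the tariffs $m+\tau\tilde hX$, where $m$ runs over a grid of spacing $\zeta=\tau^3/\tilde\nu$ that covers the interval enlarged by $2\tau\tilde h$ on each side.

This takes $K\int\tilde\nu+O(\tau K)$ tariffs. The population is regular, so by Appendix D the remaining $\Omega(K)$ tariffs serve the non-lumpy users with loss $O(\tau^3)$.

Fix $\lambda$ in one interval, and write $Q_m$ for the value of $Q$ under the tariff centered at $m$. It is increasing and $C^1$ in $m$, with $Q_{\lambda-\tau\tilde h}\le0$, $Q_{\lambda+\tau\tilde h}\ge1$ and
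$$\partial_mQ_m=\frac1{\tau\tilde h}\,k\Big(\frac{\lambda-m}{\tau\tilde h}\Big)+O(1).$$
Assign user $(\lambda,q)$ the smallest grid point $m(q)$ with $Q_{m(q)}\ge q$. Sum over the grid steps that meet $[\lambda-\tau\tilde h,\lambda+\tau\tilde h]$ and apply Cauchy–Schwarz:
$$\int_0^1(Q_{m(q)}-q)\,dq\le\frac12\sum_m(Q_{m+\zeta}-Q_m)^2\le\frac\zeta2\int_{\lambda-2\tau\tilde h}^{\lambda+2\tau\tilde h}(\partial_mQ_m)^2dm=\frac{3\tau^2}{10\tilde\nu\tilde h}+O(\tau^3).$$

For $0<q<1$, the ratio $(\lambda-m(q))/(\tau\tilde h)$ is uniformly bounded and tends to $\psi(q)$. Hence $\tau^{-2}\mathbb Er(S)$ converges boundedly to $\frac12e\tilde h^2(\frac15+\psi(q)^2)$. It follows that
$$\limsup_K\tau^{-2}\Delta_K\le\int\rho\Big(\frac{3\lambda J}{10\tilde\nu\tilde h}+\frac{e\tilde h^2}5\Big)d\lambda.$$
Let $\tilde\nu\to\nu$ and $\tilde h\to h$ uniformly. By (17), the right side tends to $(\frac25+\frac15)\Gamma$.

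(II) *Lower bound.* We use the Lagrangian bound for facility location [13]. Give each lumpy user a budget
$$\theta(\lambda,q)=\tfrac12\tau^2e(\lambda)h(\lambda)^2\big(\tfrac{11}5-\psi(q)^2\big),$$
and define the surplus of a tariff as
$$G(S)=\iint\rho\,[\theta-\ell(S)]^+\,dq\,d\lambda.$$
By (17), $\iint\rho\theta=\Gamma\tau^2$. Also, $\min_i\ell(S^i)\ge\theta-\sum_i[\theta-\ell(S^i)]^+$. Since the other users have nonnegative loss,
$$\mathbb E_{\rm user}\min_i\ell(S^i)\ge\Gamma\tau^2-\sum_{i=1}^KG(S^i).\tag{18}$$

Take any sequence of tariffs $S_K$ with $G(S_K)>0$. Let $m_K=\mathbb ES_K$, and let $X_K$ be the normalized variable (11). Every $\lambda$ that contributes to $G(S_K)$ has $\mathbb Er(S_K)\le\max\theta$, and hence
$$\operatorname{Var}S_K+(\lambda-m_K)^2=O(\tau^2).\tag{19}$$
So the $X_K$ have mean zero and bounded second moments. Along a subsequence, $m_K\to\lambda^*\in[\lambda_0,\lambda_1]$ and $X_K\to X$ in law, where $X$ has mean zero and finite variance $V$. Below, $e,h,\rho$ without arguments are evaluated at $\lambda^*$.

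Substitute $\lambda=m_K+\tau h(m_K)x$. By (19), only a bounded range of $x$ contributes. For almost every such $x$ we have $Q\to\Pr(X>x)$, and Fatou's lemma gives
$$\liminf\tau^{-2}\,\mathbb Er(S_K)\ge\tfrac12eh^2\,\mathbb E(X-x)^2=\tfrac12eh^2(V+x^2).$$
Only $q\in[0,1]$ with $0\le Q-q=O(\tau^2)$ contribute. By continuity of $\psi$, uniformly over these $q$,
$$\theta-\ell(S_K)\le\tfrac12\tau^2eh^2\big(g(x)+o(1)\big)-\lambda J(Q-q),$$
where $g(x)=\frac{11}5-V-x^2-\psi(\Pr(X>x))^2$. Integrating over $q$ gives
$$\limsup\tau^{-4}\int_0^1[\theta-\ell(S_K)]^+dq\le\frac{e^2h^4\,([g(x)]^+)^2}{8\lambda^*J}.$$
The scaled integrals on the left are uniformly bounded. The reverse Fatou lemma, (17) and Lemma 4 now give, along the subsequence,
$$\limsup\tau^{-5}G(S_K)\le\frac{\rho e^2h^5}{8\lambda^*J}\,\Phi(X)=\frac3{32}\Gamma\,\Phi(X)\le\frac25\Gamma.\tag{20}$$

The sequence was arbitrary, so $\sup_SG(S)\le(\frac25+o(1))\Gamma\tau^5$. Since $K\tau^5=\tau^2$, (18) yields $\Delta_K\ge(\frac35-o(1))\Gamma\tau^2$.

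(III) *Shape of optimal tariffs.* Call a tariff *bad* if the law of (11) is at Lévy distance more than $\eta$ from the Epanechnikov law. There is $\eta'>0$ such that, for large $K$, every bad tariff has $G(S)\le(\frac25-\eta')\Gamma\tau^5$. Otherwise (20) would give a limit $X$ at distance at least $\eta$ from that law with $\Phi(X)=\frac{64}{15}$, contradicting Lemma 4.

If a fraction $\chi$ of the $K$ tariffs are bad, then (18) shows that the loss is at least $(\frac35+\chi\eta'-o(1))\Gamma\tau^2$. So any sequence that attains the limit has $\chi\to0$. ∎

## References

[1] L. Huang, J. Walrand and K. Ramchandran, "Optimal power procurement and demand response with quality-of-usage guarantees," arXiv:1112.0623, 2011.

[2] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[3] D. Bergemann, E. Yeh and J. Zhang, "Nonlinear pricing with finite information," Cowles Foundation Discussion Paper 2297, 2021.

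[4] S. Shakkottai, R. Srikant, A. Ozdaglar and D. Acemoglu, "The price of simplicity," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[5] S. Li and J. Huang, "Price differentiation for communication networks," *IEEE/ACM Trans. Netw.*, vol. 22, 2014.

[6] Y. Jin and Y. Li, "Coarse price discrimination," arXiv:2611.29933, 2026.

[7] T. S. G. van Eck, P. Kleer and J. S. H. van Leeuwaarden, "Mean-variance finite-menu pricing," arXiv:2611.36348, 2026.

[8] M. Blondel, V. Seguy and A. Rolet, "Smooth and sparse optimal transport," *Proc. AISTATS*, 2018.

[9] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

[10] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the t-test," *Ann. Math. Statist.*, vol. 27, 1956.

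[12] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, vol. 14, 1969.

[13] G. Cornuéjols, M. L. Fisher and G. L. Nemhauser, "Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms," *Management Science*, vol. 23, 1977.
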